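# Precision of Learning-to-Rank with Partitioned Preference: Tight Bounds for the Plackett-Luce Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Precision@$k$ of a ranker trained with the Plackett-Luce (PL) likelihood of *partitioned preference*, when the data need not follow a PL model. For two partitions, as in multilabel classification, the worst-case ratio between the optimal Precision@$k$ and that of the likelihood maximizer is $\Theta(\rho/\log^2\rho)$. Here $\rho=2+r/k$, and $r$ is the difference between the largest and the smallest size of a label set. Neither the number of items nor the sizes themselves enter the bound. In particular, the ratio is bounded by an absolute constant when all label sets have the same size, which padding with dummy labels can enforce. For $M$ partitions with at most $S$ items above the bottom one, the ratio is $\Theta(\rho\min\{M,\log\rho\}/\log^2\rho)$ with $\rho=2+S/k$. The upper bounds extend to approximate maximizers, and the lower bounds come from nested label sets.

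## 1 Introduction

Feedback in ranking systems usually contains ties. A document carries several labels, or a user gives several items the same rating. Listwise *learning-to-rank* (LTR) treats such feedback as a partitioned preference, an ordered sequence of groups with no order inside a group. A natural training objective is its likelihood under the Plackett-Luce (PL) model (Luce, 1959; Plackett, 1975).

Ma et al. (2021) made this objective practical by computing it through one-dimensional integrals. On extreme multilabel (XML) datasets their method, PL-Partition, attains a higher Precision@$k$ than PL-LB, which replaces the likelihood with a simple lower bound. However, real label sets are not generated by a PL model, and Precision@$k$ depends only on the marginal probability of each label. This raises a question: *how much precision does maximizing the exact likelihood guarantee?*

The two goals can disagree. Suppose that an example is tagged with a single label with probability $0.79$, and with a fixed set of 75 other labels with probability $0.21$. PL-LB ranks the single label first, as Precision@1 requires. The exact likelihood ranks it last (Section 4.1).

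In this paper, we determine the worst case of this disagreement up to absolute constants. For two partitions it is governed by the *spread* $r$ of the label-set sizes. For large $r$, the exact likelihood can lose a factor of order $r/\log^2 r$ in Precision@1, and it never loses more. For Precision@$k$, $r$ is replaced by $r/k$. Thus arbitrarily large and arbitrarily correlated label sets cost only a constant factor, provided that their sizes vary by $O(k)$. We also give tight bounds for any number of partitions.

Our approach reads the gradient of the log-likelihood as a flow between items, which must balance at a maximizer. A frequent label can be outranked by a rare one only if a large flow crosses logarithmically many scales of the PL weights. The flow across a scale is limited by the number of items at that scale times the probability of the observations acting there. Both resources must be shared among the scales, which produces the two logarithms.

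## 2 Related Work

### 2.1 Consistency in Learning-to-Rank

A loss is consistent for a metric if minimizing its expectation optimizes the metric. Xia et al. (2008, 2009) prove consistency of PL losses on strictly ordered lists, for permutation-level errors and under order-preservation assumptions on the data. Without such assumptions, many pairwise and listwise losses are inconsistent (Duchi et al., 2010; Ravikumar et al., 2011; Calauzènes et al., 2012). Struminsky et al. (2018) quantify the inconsistency of quadratic surrogates. To our knowledge, no distribution-free upper or lower bound was known for the precision of the partitioned PL likelihood.

**Multilabel reductions.** The closest results are those of Wydmuch et al. (2018) and Menon et al. (2019). Summing the softmax loss over the relevant labels is consistent for Precision@$k$, while averaging it is not. For two partitions, PL-LB is the summed loss up to an additive constant, so it is consistent. The minimizers of these losses are explicit functions of weighted marginals. The minimizer of the exact likelihood depends on the joint distribution of the labels and calls for a different analysis.

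### 2.2 Rank Aggregation

Hajek et al. (2014) and Khetan and Oh (2018) bound the estimation error from partial rankings when the PL model is correct. Our ratio resembles *distortion* in social choice, which Gölz et al. (2025) study for Bradley-Terry fits to heterogeneous users, and Alipour and Goyal (2026) for voters who follow PL models. In those works the utilities are hidden. Here the metric is observable, so any loss is caused by the training objective. Maystre and Grossglauser (2015) read the PL likelihood equations as balance equations in order to design algorithms. Our use of many cuts is in the spirit of the cutset bound of Nash-Williams (1959).

## 3 Approach

### 3.1 Problem Formulation: Precision of a Fitted PL Model

The items are $[N]=\{1,\dots,N\}$. Scores $w\in\mathbb R^N$ define weights $\lambda_a=e^{w_a}$. For a vector $v$ and a set $U$, we write $v(U)=\sum_{a\in U}v_a$. Logarithms are natural.

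**Definition 1 (Partitioned Preference).** An observation $Y=(S_1\succ\cdots\succ S_M)$ is an ordered partition of $[N]$ into $M\ge2$ nonempty sets. Its irrelevant set is $B=S_M$, and its relevant set is $A=[N]\setminus B$.

**Definition 2 (PL Likelihood).** For an ordering $\sigma$ of $A$, let $G_l=[N]\setminus\{\sigma_1,\dots,\sigma_{l-1}\}$. Then
$$P(Y;w)=\sum_\sigma\prod_{l=1}^{|A|}\frac{\lambda_{\sigma_l}}{\lambda(G_l)},\tag{1}$$
where the sum is over the orderings of $A$ that are compatible with $Y$.

Write $R_m=S_m\cup\dots\cup S_M$. We use two known identities:
$$P(Y;w)=\prod_{m=1}^{M-1}P(S_m\succ R_{m+1};w),\tag{2}$$
$$P(A\succ B;w)=\int_0^\infty\lambda(B)e^{-\lambda(B)t}\prod_{a\in A}(1-e^{-\lambda_at})\,dt.\tag{3}$$
The $m$-th factor in (2) is a two-partition likelihood on the items $R_m$. These are Lemma 1 and Proposition 1 of Ma et al. (2021), the latter after substituting $u=e^{-\lambda(B)t}$. Identity (3) also appears in Kool et al. (2020). In Section 4 we further use that $\log P(Y;w)$ is concave in $w$ (Khetan and Oh, 2018).

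Fix a context, and let $\mu$ be an arbitrary distribution of observations. The risk is $\mathcal L(w)=-\mathbb E\log P(Y;w)$, and the marginal relevance of an item is $p_a=\mu(a\in A)$. Let $I$ consist of the $k$ highest-scored items, with ties broken in the least favorable way. Define
$$\mathrm{Prec}_k(w)=p(I)/k,\qquad \mathrm{Prec}_k^*=\max_{|U|=k}p(U)/k.$$

**Definition 3 (Precision Ratio).** The precision ratio of a class of distributions is the supremum of
$$\frac{\mathrm{Prec}_k^*}{\liminf_{t\to\infty}\mathrm{Prec}_k(w^{(t)})}$$
over all $N\ge k$, all $\mu$ in the class, and all sequences with $\mathcal L(w^{(t)})\to\inf\mathcal L$.

Consistency means that the ratio is 1. We use sequences because a minimizer need not exist, for instance when some item is never relevant.

### 3.2 Tight Bounds on the Precision Ratio

**The gradient as a flow.** Let $g=\nabla_w\log P(Y;w)$, and let $\mathbb E_\sigma$ average over orderings with probabilities proportional to the summands in (1). Define
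$$\tau=\mathbb E_\sigma\sum_{l=1}^{|A|}\frac1{\lambda(G_l)},\qquad\kappa=\lambda(B)\,\tau.$$
If the items arrive at independent exponential times with rates $\lambda_a$, then $\tau$ is the expected arrival time of the last relevant item, given $Y$. The quantity $\kappa$ is the total flow from $B$ to $A$.

**Lemma 1.** *For every observation and every $w$, the following hold.*

*(a) We have $g([N])=0$, $g_b=-\lambda_b\tau$ for $b\in B$, and $1-\lambda_a\tau\le g_a\le1$ for $a\in A$. Hence $\kappa=g(A)\le|A|$, and $-g(U)\le\min\{|A|,\tau\lambda(U)\}$ for all $U$.*

*(b) For every nonempty $W\subseteq[N]$ and $x>0$,*
$$-g(W)\le\frac12\Big(\frac{\lambda(W)}x+\sum_{a\notin W}\frac x{\lambda_a}\Big).$$

*Moreover, for every $\mu$,*

*(c) $\|\nabla\mathcal L(w)\|_1^2\le2\,\mathbb E|A|\,(\mathcal L(w)-\inf\mathcal L)$.*

For two partitions, the integral (3) gives finer information. Let $\phi(z)=z/(e^z-1)$, which is positive and strictly decreasing.

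**Lemma 2.** *Let $Y=(A\succ B)$ and $\beta=\lambda(B)$.*

*(a) For $a\in A$, $\ \phi(\lambda_a(\tau+1/\beta))\le g_a\le1/(\lambda_a\tau)$. In particular $g_a>0$, so $-g(U)\le\kappa$ for all $U$.*

*(b) For all $U$ and $t>0$, $\ g(U)\le\sum_{a\in U}\phi(\lambda_at)+\beta t$.*

*(c) If $a,b$ lie in the same partition and $\lambda_a>\lambda_b$, then $g_a<g_b$.*

**Two partitions.** The *spread* of $\mu$ is $\max|A|-\min|A|$, taken over its support.

**Theorem 1.** *Let $k\ge1$ and $r\ge0$ be integers, and let $\rho=2+r/k$. The class of two-partition distributions with spread at most $r$ has precision ratio*
$$\Theta\big(\rho/\log^2\rho\big),$$
*with absolute implied constants. Moreover, there is an absolute constant $C$ such that, for every such distribution and every $w$,*
$$\mathrm{Prec}_k^*\le C\frac{\rho}{\log^2\rho}\Big(\mathrm{Prec}_k(w)+\|\nabla\mathcal L(w)\|_1\Big).\tag{4}$$

The main difficulty is that $\kappa$ can be of order $|A|$, which is not bounded in terms of $r$. We show that whenever the precision is poor, the balance of the flow forces $\kappa=O(r+1)$ on all observations with large $\tau$. The proof is in Appendix A.3.

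**Any number of partitions.** With more partitions, a single observation can act at several scales. This removes up to one of the logarithms.

**Theorem 2.** *Let $k,S\ge1$ and $M\ge2$ be integers, and let $\rho=2+S/k$. The class of distributions whose observations have at most $M$ partitions and satisfy $|A|\le S$ has precision ratio*
$$\Theta\Big(\frac{\rho\,\min\{M,\log\rho\}}{\log^2\rho}\Big),$$
*with absolute implied constants. Inequality (4) holds with this expression in place of $\rho/\log^2\rho$.*

The upper bound includes ListMLE on ordered top lists of length at most $S$.

Both upper bounds also apply to ranking models with features. By Lemma 1(c) and the Cauchy-Schwarz inequality, (4) can be averaged over contexts, with the gradient term replaced by $\sqrt{2\,\mathbb E|A|\,\mathcal E}$. Here $\mathcal E$ is the excess risk relative to unrestricted score functions. The spread then needs to be bounded only within each context.

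### 3.3 Improving the Guarantee by Padding

Theorem 1 suggests a small change to PL-Partition. Suppose that there are two partitions and $S-r\le|A|\le S$. Add $r$ dummy items with learnable scores. In each observation, declare the first $S-|A|$ dummies relevant and the others irrelevant. Discard the dummies at prediction time.

**Corollary 1.** *With padding, the precision ratio on the original items is at most $289$, for all $N$, $S$, $r$ and $k$.*

The padded objective is again a two-partition likelihood, so the numerical method of Ma et al. applies to it. We have not optimized the constant. Its role is to show that no parameter of the problem enters.

## 4 Examples

### 4.1 Nested Label Sets

Consider labels arranged from general to specific, and annotators who stop at different depths. Fix positive integers $k,n,d,u$ and $\varepsilon\in(0,1)$, and put $q=du$. The items form disjoint blocks $F_1,\dots,F_q$ of size $n$ and a block $J$ of size $k$.

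- With probability $1-\varepsilon$, we observe $Y_0=(J\succ F_1\cup\dots\cup F_q)$.
- For each $v=1,\dots,u$, with probability $\varepsilon/u$ we observe $Y_v$. It is obtained by cutting the list $F_1,\dots,F_q,J$ after each $F_l$ with $(v-1)d<l\le vd$, so it has $d+1$ partitions.

**Proposition 1.** *If $\varepsilon=2uk/n<1$ and $2^{q-1}>n/k$, then $\mathcal L$ has a minimizer, and every minimizer $w$ scores all of $F_1$ strictly above all of $J$. Consequently $\mathrm{Prec}_k(w)\le\varepsilon$, while $\mathrm{Prec}_k^*\ge1-\varepsilon$.*

This yields the lower bounds of both theorems.

**A single block.** The example in the introduction has $k=d=u=1$. As shown in Appendix A.6, a minimizer exists and is constant on $F_1$, for any $\varepsilon\in(0,1)$. At $w=0$, the derivative of $\mathcal L$ in the score of $J$ is
$$\varepsilon\sum_{l=2}^{n+1}\frac1l-(1-\varepsilon)\frac n{n+1}.$$
For $n=75$ the sum exceeds $3.9$, so the derivative is positive at $\varepsilon=0.21$. By convexity, the minimizer ranks $J$ last.

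### 4.2 Label Sets of Equal Size

Equal sizes make the ratio bounded, but they do not make it 1.

**Proposition 2.** *The two-partition PL likelihood is inconsistent for Precision@1 even when $N=4$ and every relevant set has exactly two items.*

## 5 Conclusion

We have determined, up to absolute constants, how much Precision@$k$ can be lost by maximizing the PL likelihood of partitioned preference. For multilabel data, the loss can be unbounded only when label sets differ in size, and padding reduces it to a constant factor. These are worst-case statements about unrestricted scores. They are compatible with the experiments of Ma et al., but they show that the observed advantage over PL-LB cannot come from a better unrestricted population optimum. The sharp constants, including the exact ratio for equal sizes, remain open.

## References

Alipour, H. and Goyal, M. (2026). Utilitarian distortion under probabilistic voting. arXiv:2602.11152.

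Calauzènes, C., Usunier, N., and Gallinari, P. (2012). On the (non-)existence of convex, calibrated surrogate losses for ranking. *NeurIPS*.

Duchi, J., Mackey, L., and Jordan, M. (2010). On the consistency of ranking algorithms. *ICML*.

Gölz, P., Haghtalab, N., and Yang, K. (2025). Distortion of AI alignment: Does preference optimization optimize for preferences? arXiv:2505.23749.

Hajek, B., Oh, S., and Xu, J. (2014). Minimax-optimal inference from partial rankings. *NeurIPS*.

Khetan, A. and Oh, S. (2018). Generalized rank-breaking: Computational and statistical tradeoffs. *JMLR*, 19.

Kool, W., van Hoof, H., and Welling, M. (2020). Estimating gradients for discrete random variables by sampling without replacement. *ICLR*.

Luce, R. D. (1959). *Individual Choice Behavior*. Wiley.

Ma, J., Yi, X., Tang, W., Zhao, Z., Hong, L., Chi, E. H., and Mei, Q. (2021). Learning-to-rank with partitioned preference: Fast estimation for the Plackett-Luce model. *AISTATS*. arXiv:2006.05067.

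Maystre, L. and Grossglauser, M. (2015). Fast and accurate inference of Plackett-Luce models. *NeurIPS*.

Menon, A. K., Rawat, A. S., Reddi, S. J., and Kumar, S. (2019). Multilabel reductions: What is my loss optimising? *NeurIPS*.

Nash-Williams, C. St. J. A. (1959). Random walk and electric currents in networks. *Proc. Cambridge Philos. Soc.*, 55.

Plackett, R. L. (1975). The analysis of permutations. *Applied Statistics*, 24.

Ravikumar, P., Tewari, A., and Yang, E. (2011). On NDCG consistency of listwise ranking methods. *AISTATS*.

Struminsky, K., Lacoste-Julien, S., and Osokin, A. (2018). Quantifying learning guarantees for convex but inconsistent surrogates. *NeurIPS*.

Wydmuch, M., Jasinska, K., Kuznetsov, M., Busa-Fekete, R., and Dembczyński, K. (2018). A no-regret generalization of hierarchical softmax to extreme multi-label classification. *NeurIPS*.

Xia, F., Liu, T.-Y., Wang, J., Zhang, W., and Li, H. (2008). Listwise approach to learning to rank: Theory and algorithm. *ICML*.

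Xia, F., Liu, T.-Y., and Li, H. (2009). Statistical consistency of top-$k$ ranking. *NeurIPS*.

## A Appendix

### A.1 Proof of Lemma 1

(a) Differentiating (1) gives
$$g_a=\mathbb E_\sigma\sum_{l=1}^{|A|}\Big(\mathbf 1[\sigma_l=a]-\frac{\lambda_a\mathbf 1[a\in G_l]}{\lambda(G_l)}\Big).\tag{5}$$
Each summand sums to zero over $a$. Items of $B$ belong to every $G_l$ and are never selected, while each item of $A$ is selected exactly once. This proves the first sentence. The second follows from $-g(U)=g([N]\setminus U)$ and $g_a\ge-\lambda_a\tau$.

(b) Sum (5) over $a\in W$ and fix $\sigma$. Steps with $\sigma_l\in W$ contribute at most zero to $-g(W)$. Put $y=\lambda(W)$ and $z_l=\lambda(G_l\setminus W)$. A step with $\sigma_l\notin W$ contributes at most
$$\frac y{y+z_l}\le\frac12\Big(\frac x{\lambda_{\sigma_l}}+\frac{y^2}x\cdot\frac{\lambda_{\sigma_l}}{(y+z_l)^2}\Big),$$
by the AM-GM inequality. For these steps, the intervals $(z_l-\lambda_{\sigma_l},z_l)$ are disjoint subsets of $(0,\infty)$. Hence
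$$\sum_{l:\,\sigma_l\notin W}\frac{\lambda_{\sigma_l}}{(y+z_l)^2}\le\int_0^\infty\frac{dz}{(y+z)^2}=\frac1y.$$
Summing over these steps and averaging over $\sigma$ proves (b).

(c) Let $\|v\|_\infty\le1$. The second derivative of $\log\lambda(G_l)$ in direction $v$ is a variance of entries of $v$, so it is at most 1. Let $P_\sigma$ denote a summand of (1). Jensen's inequality gives
$$\log\frac{P(Y;w+tv)}{P(Y;w)}\ge\mathbb E_\sigma\log\frac{P_\sigma(w+tv)}{P_\sigma(w)}\ge t\,g\cdot v-\frac{|A|t^2}2.$$
Take expectations over $Y$, with $v=-\operatorname{sign}\nabla\mathcal L(w)$ and $t=\|\nabla\mathcal L(w)\|_1/\mathbb E|A|$. ∎

### A.2 Proof of Lemma 2

Let $T$ have density $f(t)\propto e^{-\beta t}\prod_{a\in A}(1-e^{-\lambda_at})$. In this proof, expectations are over $T$. Differentiating (3) gives
$$g_a=\mathbb E\,\phi(\lambda_aT)\qquad(a\in A).$$
Together with $g_b=-\lambda_b\tau$ on $B$, this proves (c).

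Let $\Phi(t)=\sum_{a\in A}\phi(\lambda_at)$. Then $f(t)\Phi(t)/t=f'(t)+\beta f(t)$. Also $f(t)=O(t)$ at zero, and $f$ decays exponentially. Integrating this identity against $1$ and against $t$ gives
$$\mathbb E[\Phi(T)/T]=\beta,\qquad \beta\tau=g(A)=\mathbb E\,\Phi(T)=\beta\,\mathbb ET-1.\tag{6}$$

(a) The function $\phi(z)=\frac z2\coth\frac z2-\frac z2$ is convex, since $(y\coth y)''=2(y\coth y-1)/\sinh^2y\ge0$. By (6), $\mathbb ET=\tau+1/\beta$, so Jensen's inequality gives the lower bound.

Both $\Phi(t)$ and $1/t$ are decreasing. Chebyshev's association inequality therefore gives
$$\beta\tau\,\mathbb E[1/T]=\mathbb E\,\Phi(T)\;\mathbb E[1/T]\le\mathbb E[\Phi(T)/T]=\beta.$$
Since $e^z-1\ge z+z^2/2+z^3/6\ge z^2$, we have $\phi(z)\le1/z$. Thus $g_a\le\mathbb E[1/T]/\lambda_a\le1/(\lambda_a\tau)$.

(b) Items outside $A$ contribute negatively to $g(U)$. Splitting according to whether $T\ge t$ gives
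$$g(U)\le\sum_{a\in U}\phi(\lambda_at)+\mathbb E\big[\Phi(T)\mathbf 1[T<t]\big].$$
The last term is at most $t\,\mathbb E[\Phi(T)/T]=\beta t$. ∎

### A.3 Proof of Theorem 1

We prove (4), which implies the upper bound on the ratio by Lemma 1(c). The lower bound is derived in Appendix A.6.

The proof has three steps. We first show that poor precision requires a large flow in rare observations. We then use the spread to show that only $O(r+1)$ items matter for this flow. Finally, we compare the flow across many cuts. All observations below are in the support of $\mu$.

**Step 1: poor precision requires a large flow.** This step is valid for any number of partitions. Fix $w$ and shift it so that $\min_{i\in I}\lambda_i=1$. Put
$$\eta=\|\nabla\mathcal L(w)\|_1,\qquad h=\mathbb E\min\{\tau,1\}+\eta>0.$$
Since $\mathbb Eg=-\nabla\mathcal L(w)$,
$$\Big|\mathbb E\sum_ac_ag_a\Big|\le\eta\le h\qquad\text{for every fixed }c\in[0,1]^N.\tag{7}$$

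For $i\in I$, Lemma 1(a) gives $g_i\le2\cdot\mathbf 1[i\in A]-\min\{\tau,1\}$. Summing over $I$ and using (7), we get $k\,\mathbb E\min\{\tau,1\}\le2p(I)+\eta$. Hence $h\le2\,\mathrm{Prec}_k(w)+2\eta$.

Let $I^*$ attain $\mathrm{Prec}_k^*$, and let $J=I^*\setminus I$. Then $|J|\le k$, and $\lambda_j\le1$ for $j\in J$. With $D=p(J)/(kh)$,
$$\mathrm{Prec}_k^*\le\mathrm{Prec}_k(w)+Dh\le(1+2D)\big(\mathrm{Prec}_k(w)+\eta\big).\tag{8}$$
It remains to bound $D$. Since $\rho/\log^2\rho\ge e^2/4$, we may assume that $D\ge144$.

Call an observation *long* if $\tau\ge1$, and *short* otherwise. Write $\mathbb E_{\rm long}X=\mathbb E[X\mathbf 1[\tau\ge1]]$, and define $\mathbb E_{\rm short}$ similarly. By the definition of $h$,
$$\mu(\text{long})\le h,\qquad\mathbb E_{\rm short}\tau\le h.$$
Lemma 1(a) gives $|A\cap U|\le g(U)+\tau\lambda(U)$. Combining this with (7), for every fixed $U$,
$$\mathbb E_{\rm short}|A\cap U|\le\mathbb E_{\rm long}[-g(U)]+h\,(1+\lambda(U)).\tag{9}$$
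On the other hand, $\mathbb E_{\rm short}|A\cap J|\ge p(J)-kh=(D-1)kh$. So every $W\supseteq J$ satisfies
$$\mathbb E_{\rm long}[-g(W)]\ge h\big((D-2)k-\lambda(W)\big).\tag{10}$$

Taking $W=J$ shows that there is a long observation $Y^\circ$ with
$$-g^\circ(J)\ge(D-3)k,\qquad\text{and hence}\qquad\tau^\circ\ge D-3.\tag{11}$$
The second inequality uses $-g^\circ(J)\le k\tau^\circ$. Here and below, a superscript marks the quantities of the corresponding observation.

**Step 2: few items matter.** Now assume two partitions and spread at most $r$. Put $s=r+1$.

**Lemma 3.** *If $D\ge144$, there is a set $H_0\subseteq[N]$ such that every long observation $Y'=(A'\succ B')$ satisfies*
$$\kappa'\le9s,\qquad|A'\setminus H_0|\le3s,\qquad\sum_{a\in A'\cap H_0}\phi(\lambda_a/2)\le\frac{264s}D.$$

*Proof.* Let $Q$ be the event that $A\cap J\ne\emptyset$ and $\tau\le2/D$. We have $\mu(A\cap J\neq\emptyset)\ge p(J)/k=Dh$. Markov's inequality for $\min\{\tau,1\}$ gives $\mu(\tau>2/D)\le Dh/2$. Thus
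$$\mu(Q)\ge Dh/2.$$

On $Q$, any $j\in A\cap J$ gives $\kappa\ge g_j\ge1-\tau\ge1/2$. Therefore $\tau+1/\lambda(B)=\tau(1+1/\kappa)\le6/D\le1/4$, and Lemma 2(a) yields
$$g_a\ge\phi(\lambda_a/4)\qquad\text{on }Q,\text{ for all }a\in A.\tag{12}$$

Define
$$H_0=\{a:\mu(a\in A\mid Q)\ge1/2\},\qquad K=1+\max_{Y\text{ long}}\kappa.$$
Fix a long $Y'$. Then $\lambda(B')\le\kappa'\le K-1$. Apply (9) with $U=B'$, using $-g(U)\le\kappa$, to get
$$\mathbb E_{\rm short}|A\setminus A'|\le2Kh.\tag{13}$$
The spread enters only through the inequality
$$|A'\setminus A|\le|A\setminus A'|+r.\tag{14}$$
Observations in $Q$ are short, so (13) and (14) imply
$$\tfrac12|A'\setminus H_0|\le\mathbb E\big[\,|A'\setminus A|\;\big|\;Q\,\big]\le r+4K/D.\tag{15}$$

Next let $\Sigma=\sum_{a\in A'\cap H_0}\phi(\lambda_a/2)$. Set
$$c_a=\frac{\phi(\lambda_a/2)}{\phi(\lambda_a/4)}=\frac2{e^{\lambda_a/4}+1}\qquad(a\in A'\cap H_0),$$
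and $c_a=0$ otherwise. Then $0\le c_a\le1$ and $c_a\lambda_a\le8/e<3$. The entries of $g$ on $A$ are positive, so (12) and the definition of $H_0$ give
$$\mathbb E\sum_{a\in A}c_ag_a\ge\tfrac12\mu(Q)\,\Sigma\ge\tfrac14Dh\,\Sigma.$$
For the negative entries, (13) and (14) give
$$\begin{aligned}
-\mathbb E\sum_{a\notin A}c_ag_a
&\le\mathbb E_{\rm long}\kappa+3\,\mathbb E_{\rm short}\big[\tau\,|A'\setminus A|\big]\\
&\le(K-1)h+3\,(2Kh+rh).
\end{aligned}$$
By (7), the two left-hand sides differ by at most $h$. Hence
$$\Sigma\le(28K+12r)/D.\tag{16}$$

Finally, apply Lemma 2(b) to $Y'$ with $U=A'\cap H_0$ and $t=1/2$. Since $g'_a\le1$ and $\lambda(B')\le\kappa'$,
$$\kappa'=g'(A')\le|A'\setminus H_0|+\Sigma+\kappa'/2.$$
By (15), (16) and $D\ge144$,
$$\kappa'\le4r+\frac{72K+24r}D\le\frac{25r}6+\frac K2.$$
Maximizing over long $Y'$ gives $K\le2+25r/3\le9s$. Substituting this into (15) and (16) proves the other two claims. ∎

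**Step 3: comparing many cuts.** Using $Y^\circ$ from (11), split $[N]$ into
$$Z=J\cup B^\circ,\qquad H=(A^\circ\cap H_0)\setminus J,\qquad V=A^\circ\setminus(H_0\cup J).$$
By (11) and Lemmas 2 and 3, we have $(D-3)k\le\kappa^\circ\le9s$ and $\lambda(B^\circ)=\kappa^\circ/\tau^\circ\le9s/(D-3)$. Therefore
$$\lambda(Z)\le20s/D,\qquad|V|\le3s,\qquad\sum_{a\in H}\phi(\lambda_a/2)\le264s/D.\tag{17}$$

Let $\omega(y)=\min\{y,1/y\}$, so that $\int_0^\infty\omega(y)\,dy/y=2$. For $x\in X=[D^{-1},D^{-1/2}]$, define the cut $W_x=Z\cup\{a\in V:\lambda_a\le x\}$ and the quantity
$$\begin{aligned}
\nu(x)&=\frac{\lambda(W_x)}x+\sum_{a\in V\setminus W_x}\frac x{\lambda_a}+5sx\\
&=\frac{\lambda(Z)}x+\sum_{a\in V}\omega(\lambda_a/x)+5sx.
\end{aligned}$$
This is a smoothed count of the items with weight near $x$. By (17),
$$\int_X\nu(x)\frac{dx}x\le20s+6s+\frac{5s}{12}\le27s.\tag{18}$$

For a long observation we bound $-g(W_x)$ in two ways. Lemma 1(a) gives
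$$-g(W_x)\le\tau\lambda(W_x)\le x\tau\,\nu(x).$$
Also $-g(W_x)=g(V\setminus W_x)+g(H)$. Apply Lemma 2(a) to the first term, and Lemma 2(b) with $t=1/2$ to the second. Since $\lambda(B)\le9s/\tau$ by Lemma 3,
$$-g(W_x)\le\sum_{a\in V\setminus W_x}\frac1{\lambda_a\tau}+\frac{9s}{2\tau}+\frac{264s}D\le\frac{\nu(x)}{x\tau}+\frac{264s}D.$$
Together, the two bounds give $-g(W_x)\le\nu(x)\,\omega(x\tau)+264s/D$.

Put $\chi(x)=h^{-1}\mathbb E_{\rm long}\,\omega(x\tau)$, and note that $\int_X\chi(x)\,dx/x\le2$. Apply (10) to $W_x$, whose weight is at most $20s/D+3s/\sqrt D$. For every $x\in X$, we obtain
$$(D-2)k\le\nu(x)\chi(x)+\frac{284s}D+\frac{3s}{\sqrt D}\le\nu(x)\chi(x)+\frac{27s}{\sqrt D}.\tag{19}$$

The interval $X$ has mass $\frac12\log D$ under $dx/x$. The Cauchy-Schwarz inequality and (18) give
$$\tfrac12\log D\cdot\inf_X\sqrt{\nu\chi}\le\int_X\sqrt{\nu\chi}\,\frac{dx}x\le\sqrt{54s}.$$
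So $\inf_X\nu\chi\le216s/\log^2D$. Since $\log^2y\le2.2\sqrt y$ for $y\ge1$, (19) implies $(D-2)k\le276s/\log^2D$. Using $D\ge144$ and $s/k\le\rho$, we conclude that
$$D\log^2D\le280\rho.$$

If $D\ge\sqrt\rho$, this gives $D\le1120\rho/\log^2\rho$. Otherwise $D<\sqrt\rho\le2.2\rho/\log^2\rho$. In both cases (8) proves (4). ∎

### A.4 Proof of Theorem 2

The lower bound is derived in Appendix A.6. For the upper bound, keep Step 1 of Appendix A.3, and again assume $D\ge144$. Put
$$s=S,\qquad Z=J\cup B^\circ,\qquad V=A^\circ\setminus J,\qquad H=\emptyset.$$
Lemma 1(a) and (11) give $(D-3)k\le S$ and $\lambda(B^\circ)\le S/(D-3)$. Hence (17) holds. Define $W_x$ and $\nu$ as before, so that (18) holds too.

By (2), $g=\sum_mg^{(m)}$, where $g^{(m)}$ is the gradient of $\log P(S_m\succ R_{m+1};w)$. Let $\tau_m$ be the value of $\tau$ for this two-partition observation on $R_m$. Lemmas 1(a) and 2(a) give
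$$-g^{(m)}(W_x)\le\min\Big\{\tau_m\lambda(W_x),\ \sum_{a\in V\setminus W_x}\frac1{\lambda_a\tau_m}\Big\}\le\nu(x)\,\omega(x\tau_m).$$
Lemma 1(b) also gives $-g(W_x)\le\nu(x)$. By (10), inequality (19) therefore holds with
$$\chi(x)=h^{-1}\,\mathbb E_{\rm long}\min\Big\{1,\sum_m\omega(x\tau_m)\Big\}.$$
This function satisfies
$$\int_X\chi(x)\frac{dx}x\le\min\{2(M-1),\tfrac12\log D\}\le2\min\{M,\log D\}.$$
The Cauchy-Schwarz step now yields
$$D\le280\rho\,\min\Big\{\frac M{\log^2D},\frac1{\log D}\Big\}.$$

If $D\ge\sqrt\rho$, then $D\le1120\rho\min\{M,\log\rho\}/\log^2\rho$. The cases $D<\sqrt\rho$ and $D<144$ give $D=O(\rho/\log^2\rho)$, which suffices because $\min\{M,\log\rho\}\ge\log2$. Inequality (8) and Lemma 1(c) finish the proof. ∎

### A.5 Proof of Corollary 1

The padded distribution has spread zero, and the marginals of the original items are unchanged. Choose $I$ and $I^*$ among the original items. Appendix A.3 uses only that $|I|=k$, $|J|\le k$, and $\lambda_j\le1\le\lambda_i$ for $i\in I$ and $j\in J$. It therefore applies with $s=1$.

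If $D\ge144$, then (11) and Lemma 3 give $(D-3)k\le9$, which is impossible. So $D<144$, and the claim follows from (8) and Lemma 1(c). ∎

### A.6 Proof of Proposition 1 and of the Lower Bounds

**Existence and symmetry.** This part holds for any $\varepsilon\in(0,1)$. If $Y$ places $a$ above $b$, then $P(Y;w)\le\lambda_a/(\lambda_a+\lambda_b)$, the PL probability that $a$ precedes $b$. The observations $Y_0$ and $Y_u$ order every pair $j\in J$, $a\notin J$ in opposite ways. Hence the sublevel sets of $\mathcal L$ are compact modulo shifts, and a minimizer exists.

At any minimizer, $\mathbb Eg=0$. Two items $a,b$ of the same block always share a partition. If $\lambda_a>\lambda_b$, then (2) and Lemma 2(c) give $g_a<g_b$ for every observation, contradicting $\mathbb Eg=0$. So the weights are constant on each block.

**The weights double at each cut.** Let $A_l=F_1\cup\dots\cup F_l$ and $B_l=[N]\setminus A_l$, so that $B_0=[N]$ and $B_q=J$. By (2), each $l\in\{1,\dots,q\}$ corresponds to one factor $P(U_l\succ B_l;w)$ of one $Y_v$, where $F_l\subseteq U_l\subseteq A_l$. Write $g^{(l)},\tau_l,\kappa_l$ for the quantities of this factor.

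The vector $g^{(l)}$ is nonnegative on $A_l$, is negative on $B_l$, and sums to zero. Because the sets $A_l$ are nested, $g^{(l')}(A_l)\ge0$ for all $l,l'$. Also $g^{(l)}(A_l)=\kappa_l$. Under $Y_0$, Lemma 1(a) gives $g(A_l)\ge-k$. Thus $\mathbb Eg(A_l)=0$ implies
$$\kappa_l\le uk/\varepsilon=n/2.$$

On the other hand, $\kappa_l\ge g^{(l)}(F_l)\ge n-\lambda(F_l)\tau_l$. Substituting $\tau_l=\kappa_l/\lambda(B_l)$ gives
$$\frac{\lambda(B_{l-1})}{\lambda(B_l)}=1+\frac{\lambda(F_l)}{\lambda(B_l)}\ge\frac n{\kappa_l}\ge2.$$
It follows that $\lambda(F_1)\ge\lambda(B_1)\ge2^{q-1}\lambda(J)$, and so $\lambda(F_1)/n>\lambda(J)/k$. Each item of $F_1$ therefore outscores each item of $J$.

Since $n\ge k$, the top $k$ items avoid $J$. Items outside $J$ have marginal relevance at most $\varepsilon$, while items of $J$ have marginal relevance $1-\varepsilon$. This proves Proposition 1. ∎

**The lower bounds.** For Theorem 1, take $M=2$ and $S=r$ in what follows. Every precision ratio is at least 1, so we may assume that $\rho=2+S/k$ exceeds a large absolute constant. Choose
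$$q_0=\lceil\log_2\rho\rceil+1,\quad d=\min\{M-1,q_0\},\quad u=\lceil q_0/d\rceil,\quad q=du,\quad n=\lfloor S/q\rfloor.$$
Then $q_0\le q\le2q_0$, $\ n\ge S/(2q)$, and $2^{q-1}\ge\rho>n/k$. Moreover,
$$\varepsilon=\frac{2uk}n\le\frac{4q^2}{d(\rho-2)}=O\Big(\frac{\log^2\rho}{\rho\min\{M,\log\rho\}}\Big).$$
In particular $\varepsilon\le1/2$, which also gives $n\ge k$.

Every observation has at most $d+1\le M$ partitions and at most $qn\le S$ relevant items, so the spread is also at most $S$. By Proposition 1, the precision ratio is at least $(1-\varepsilon)/\varepsilon\ge1/(2\varepsilon)$. This proves the lower bounds in Theorems 1 and 2. ∎

### A.7 Proof of Proposition 2

Take $\lambda=(3,3,2,1)$, and let $\mu_0$ be the distribution of the unordered top two items under this PL model. It gives positive mass to all six pairs. Differentiating $\sum_{|A|=2}P(A\succ[4]\setminus A;w)=1$ shows that $\mathbb E_{\mu_0}g=0$.

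Write $g^A$ for the gradient when the relevant set is $A$. For $a\in\{3,4\}$, the symmetry between items 1 and 2 gives
$$g^{\{2,a\}}-g^{\{1,a\}}=\Delta_a(e_2-e_1),\qquad\Delta_a=g_1^{\{1,a\}}-g_2^{\{1,a\}},$$
where $e_1,e_2$ are coordinate vectors. By (5), $\Delta_a=1+\frac12\,\mathbb E_\sigma\mathbf 1[\sigma_1=1]$, evaluated for $A=\{1,a\}$. This expectation equals $7/13$ for $a=3$ and $4/7$ for $a=4$. So $\Delta_3=33/26$ and $\Delta_4=9/7$.

Let $\delta_a$ be the signed measure with mass $1$ on $\{2,a\}$ and mass $-1$ on $\{1,a\}$. For small $t>0$,
$$\mu=\mu_0+t\,(\delta_3/\Delta_3-\delta_4/\Delta_4)$$
is a probability distribution with $\mathbb E_\mu g=0$. By convexity, $w=\log\lambda$ minimizes its risk. However,
$$p_2-p_1=2t\,(1/\Delta_3-1/\Delta_4)>0.$$
The scores $w+e_1/n$, $n=1,2,\dots$, form a minimizing sequence that always ranks item 1 strictly first. Its Precision@1 is $p_1<p_2\le\mathrm{Prec}_1^*$. ∎
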